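\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}
\renewcommand{\thesection}{\arabic{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Inf}{\mathrm{Inf}}

\begin{document}
\title{\LARGE \bf Selecting Traps and Entry-Specific Security Rules for Dynamic Information Flow Tracking: A $\sqrt{k/2}$ Approximation Threshold under the Unique Games Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic Information Flow Tracking (DIFT) detects Advanced Persistent Threats by checking tagged flows against security rules at selected nodes of an information flow graph. For single-stage attacks, existing game models locate these nodes by a minimum cut. In this paper, we ask what happens when each rule recognizes only the flows from one of $k$ entry points. The defender pays once for each node it equips and once for each rule it selects there. We study the cheapest defense that detects every attack with certainty. This is the defender's equilibrium action when the adversary cannot drop out and the stakes are sufficiently high. We first show that finding it is NP-hard for two entry points. We then give a deterministic polynomial-time algorithm with approximation ratio $\sqrt{k/2}+O(k^{1/3}\log k)$, which improves to $\sqrt{k/2}+O(\log k)$ when all rules cost the same. Finally, we prove that, under the Unique Games Conjecture, the ratio $\sqrt{k/2}$ is NP-hard to achieve for every fixed $k\ge2$, even on acyclic graphs with one destination and equal rule costs. Under that conjecture, our algorithm is therefore asymptotically optimal, including the leading constant.
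\end{abstract}

\section{Introduction}
An Advanced Persistent Threat (APT) enters a system at a vulnerable process and works its way toward critical data. Its operations leave information flows behind, and Dynamic Information Flow Tracking (DIFT) uses these flows to expose it \cite{NS}. DIFT tags suspicious flows and examines them at nodes called \emph{traps}, where it applies \emph{security rules}. Tags, traps, and rules all consume resources.

Moothedath \emph{et al.} \cite{source} formulated a game in which the defender selects all three. Their rules are indexed by the terminal points of a flow, namely its entry point and the node where it is examined, and each selected rule has a cost. In their analysis of single-stage attacks, however, the rules at a node act as a bundle. A node detects the adversary only if it has the rules of \emph{all} entry points that can reach it. The traps are placed on a minimum cut, computed from the tagging and trapping costs alone.

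Our objective is to understand the selection problem that arises when each rule acts on the flows of its own entry point. The defender must then choose one cut for each of the $k$ entry points, and the two kinds of cost compete. A common cut saves traps, but each trap may need many rules. Separate cuts save rules, but may need many traps. Computing the cheapest cut for each entry point separately loses a factor of at most $k$. How well can the two costs be balanced in polynomial time?

\noindent We obtain the following results for single-stage attacks.
\begin{itemize}
\item If the adversary cannot drop out and the stakes are sufficiently high, every correlated equilibrium uses only minimum-cost defenses that detect all attacks. Finding such a defense is NP-hard for $k=2$.
\item We find a defense that detects all attacks and costs at most $\sqrt{k/2}+O(k^{1/3}\log k)$ times the minimum. For equal rule costs the factor is $\sqrt{k/2}+O(\log k)$. As in \cite{source}, the cost of a rule does not depend on the node.
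\item We show that the linear program behind this algorithm has integrality gap at least
\begin{equation}\label{eq:rho}
\rho_k:=\max_{m\in\{1,2,\ldots\}}\ \frac{2km}{2k+m(m-1)}\ >\ \sqrt{k/2}.
\end{equation}
\item Under the Unique Games Conjecture, we prove that approximating the minimum within $\rho_k-\epsilon$ is NP-hard for all fixed $k\ge2$ and $\epsilon>0$. This holds on acyclic graphs with one destination and equal rule costs.
\end{itemize}

\subsection*{Related Work}
The closest work is the minimum-cut analysis of \cite{source}. It was extended in \cite{stoch} to false positives and false negatives, with one analysis cost per node. Our detection condition differs from theirs, so our hardness results do not contradict those characterizations. We know of no earlier approximation results for the joint selection of traps and entry-specific rules. Barman and Chawla \cite{BC} also choose one cut per source toward a common sink, but in undirected graphs and to limit the load on each edge.

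Our lower bounds build on directed multicut, where each of $k$ sources has its own sink. Saks, Samorodnitsky, and Zosin \cite{SSZ} obtained the integrality gap $k-\epsilon$ from a grid. Lee \cite{Lee} and Chekuri and Madan \cite{CM} proved the matching Unique Games hardness. When all sources share one sink, multicut is an ordinary minimum cut, so in our problem the difficulty has to come from the rule costs. We join many copies of the grid of \cite{SSZ} through shared nodes at which rules are the main expense. The analysis needs a version of their cut bound that allows incomplete cuts and holds for an acyclic orientation. We prove it by a shifting argument adapted from Mirzakhani and Vondr\'ak \cite{MV}. The passage from the gap instance to hardness follows Lee's length-control method \cite{Lee}.

Our algorithm uses nonuniform random thresholds, a familiar tool for cut problems \cite{SV}, \cite{BCKM}. Its treatment of unequal rule costs is inspired by recursive halving for cuts with linearly ordered terminals (see \cite{BCKM}).

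\subsection*{Organization of the Paper}
Section~\ref{sec:pre} collects the preliminaries. Section~\ref{sec:model} defines the game, and Section~\ref{sec:sol} relates its equilibria to minimum-cost defenses. Section~\ref{sec:alg} gives the algorithm and Section~\ref{sec:hard} the lower bounds. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
In this section, we describe the graph model and state two external results used in Section~\ref{sec:hard}. We write $[n]=\{1,\ldots,n\}$ and $x_+=\max\{x,0\}$. Vectors are compared coordinatewise.

\subsection{Information Flow Graph}
The system is a directed graph $\G=(V,E)$ whose $N$ nodes are processes and objects. It has entry points $\lambda_1,\ldots,\lambda_k\in V$ and a set of destinations $\D\subset V$. An \emph{attack path with origin $r$} is a simple directed path from $\lambda_r$ to a node of $\D$. The set of all attack paths is denoted by $\Omega$ and is assumed nonempty.

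\subsection{Unique Games}
A unique game consists of a bipartite multigraph with sides $X$ and $Y$, and a permutation $\pi_e$ of $[R]$ for each edge $e$. All vertices of $Y$ have the same degree. A labeling $L:X\cup Y\to[R]$ satisfies $e=(x,y)$ if $\pi_e(L(y))=L(x)$. Khot and Regev \cite{KR} showed that the Unique Games Conjecture \cite{Khot} is equivalent to the following statement. For every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish two cases.
\begin{itemize}
\item \textsc{Yes}: some labeling satisfies all edges incident to a set $Y'\subseteq Y$ with $|Y'|\ge(1-\eta)|Y|$.
\item \textsc{No}: no labeling satisfies more than an $\eta$ fraction of the edges.
\end{itemize}
A proof of the conjecture was announced in September 2026 \cite{OAI}. We have not verified it, and we keep the conjecture as an explicit hypothesis. The theorem of \cite{OAI} removes that hypothesis.

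\subsection{Influences}
For $f:\Z_Q^R\to[0,1]$, let $\Inf_t^{\le d}(f)$ be the sum of the squared moduli of the Fourier coefficients of $f$ over the characters that depend on coordinate $t$ and on at most $d$ coordinates in all. This quantity is convex in $f$ and at most $1$, and $\sum_t\Inf_t^{\le d}(f)\le d$.

\begin{lemma}[Dinur, Mossel, and Regev \cite{DMR}]\label{lem:DMR}
For every $Q\ge3$ and $\mu\in(0,1)$ there are $\epsilon_0>0$ and $d_0$ such that the following holds for all $R$. Let $f,g:\Z_Q^R\to[0,1]$ have means at least $\mu$, and suppose $\Inf_t^{\le d_0}(f)<\epsilon_0$ for all $t$. Then $\Ex[f(u)g(u+\zeta)]>0$, where $u\in\Z_Q^R$ and $\zeta\in\{-1,0,1\}^R$ are independent and uniform.
\end{lemma}
This is \cite[Theorem~3.1]{DMR} for the symmetric Markov operator that adds a uniform element of $\{-1,0,1\}$. Its nontrivial eigenvalues $(1+2\cos(2\pi j/Q))/3$ have modulus below $1$. That theorem bounds the expectation from below by a Gaussian probability, which is positive and increasing in both means, minus an arbitrarily small error.

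\section{Problem Formulation: Game Model}\label{sec:model}
In this section, we define the single-stage game with entry-specific rules.

\subsection{Actions of the Players}
The adversary chooses an attack path $\omega\in\Omega$. The defender chooses a \emph{defense} $S=(S_1,\ldots,S_k)$, where $S_r\subseteq V$ is the set of nodes at which rule $r$ is selected. Every node of $\bigcup_rS_r$ is tagged and is a trap.

\begin{defn}
A defense $S$ \emph{detects} an attack path with origin $r$ if the path meets $S_r$. It is \emph{complete} if it detects every attack path.
\end{defn}

Tagging and trapping at node $s$ has a total \emph{setup cost} $w(s)>0$. Selecting rule $r$ at any one node costs $\gamma_r>0$. These numbers are rational, and correspond to the magnitudes of $\mathcal C_D(s)+\mathcal W_D(s)$ and $\gamma_r$ in \cite{source}. The cost of a defense is
\begin{equation}\label{eq:cost}
c(S)=\sum_{s\in\bigcup_rS_r}w(s)+\sum_{r=1}^k\gamma_r|S_r|.
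\end{equation}
Let $\OPT$ be the minimum cost of a complete defense.

\subsection{Payoffs to the Players}
If $S$ detects $\omega$, the defender receives $\alpha^D-c(S)$ and the adversary receives $\alpha^A$. Otherwise they receive $\beta^D-c(S)$ and $\beta^A$. Here $\alpha^A<0<\beta^A$ and $\beta^D<0<\alpha^D$. We call $\Delta=\alpha^D-\beta^D$ the \emph{stakes}.

Besides the detection condition, this game differs from \cite{source} in two ways. The adversary cannot drop out, and a mixed strategy of the defender may be any distribution over defenses. Neither difference affects the definition of $\OPT$.

\section{Game Model: Solution Concept}\label{sec:sol}
This section shows that, for high stakes, the equilibrium defenses are the minimum-cost complete defenses. We use only one property of a correlated equilibrium: neither player gains by ignoring the recommendation and playing a fixed mixed strategy. Nash equilibria are a special case.

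\begin{prop}\label{prop:eq}
Let $\Delta>|\Omega|\,\OPT$. A defense has positive probability in some correlated equilibrium if and only if it is complete and costs $\OPT$.
\end{prop}
\begin{proof}
Let $p$ be the probability that the attack is undetected in a correlated equilibrium. The adversary can deviate to a uniformly random path, so $p\ge\Pr[S\text{ incomplete}]/|\Omega|$. The defender can deviate to an optimal complete defense, so $\Ex\,c(S)+\Delta p\le\OPT$. Hence
\[
\Ex\Big[c(S)+\frac{\Delta}{|\Omega|}\mathbf 1\{S\text{ incomplete}\}\Big]\le\OPT .
\]
The bracket is always at least $\OPT$, with equality only for optimal complete defenses. This proves necessity.

Conversely, every incomplete defense loses at least $\Delta/|\Omega|>\OPT$ against the uniform path, and the adversary is indifferent against a complete defense. An optimal complete defense and the uniform path thus form a Nash equilibrium.
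\end{proof}

For $k=1$, an optimal complete defense is a minimum node cut with capacities $w(s)+\gamma_1$. A second entry point changes the complexity.

\begin{prop}\label{prop:two}
Computing $\OPT$ is NP-hard for $k=2$ and $\gamma_1=\gamma_2=1$.
\end{prop}
\begin{proof}
A \emph{bicut} of a digraph with terminals $\lambda_1,\lambda_2$ is a set of edges meeting all paths from $\lambda_1$ to $\lambda_2$ and all paths from $\lambda_2$ to $\lambda_1$. Computing the minimum size $c^*$ of a bicut is NP-hard \cite{GVY}.

Suppose the digraph has $m$ edges, and put $W=2m+1$ and $T=(W+2)m+1$. Subdivide each edge by a node of setup cost $W$. Add a destination $d$, and join each $\lambda_r$ to $d$ through its own $T$ parallel nodes of setup cost $1$. The original nodes and $d$ have setup cost $5T$.

Selecting both rules on a minimum bicut, and rule $r$ on the parallel nodes of $\lambda_r$, gives $\OPT\le4T+(W+2)c^*<5T$. An optimal defense therefore avoids $d$ and the original nodes. It must select rule $r$ on all parallel nodes of $\lambda_r$, at a total cost of $4T$. If its trapped edges were not a bicut, it would need $T$ further rules and would cost at least $5T$. Thus $\OPT\ge4T+Wc^*$. As $2c^*<W$, we get $c^*=\lfloor(\OPT-4T)/W\rfloor$.
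\end{proof}

Since $|\Omega|\le(N+1)^N$, stakes with polynomially many bits satisfy Proposition~\ref{prop:eq}. Finding a defense in the support of a correlated equilibrium is therefore NP-hard for $k=2$.

\section{Results: Approximation Algorithm for the Defender}\label{sec:alg}
In this section, we compute a complete defense by rounding a linear program. Each node $s$ has two vectors $a(s),b(s)\in[0,1]^k$. Their $r^{\rm th}$ coordinates describe whether an undetected flow from $\lambda_r$ arrives at $s$ and leaves $s$. Let $\LP$ be the minimum of
\begin{equation}\label{eq:LP}
\sum_{s\in V}\Big(w(s)\|a(s)-b(s)\|_\infty+\sum_r\gamma_r\big(a_r(s)-b_r(s)\big)\Big)
\end{equation}
subject to
\begin{align*}
b(s)&\le a(s)\quad(s\in V), & b(s)&\le a(s')\quad((s,s')\in E),\\
a_r(\lambda_r)&=1\quad(r\in[k]), & b(s)&=0\quad(s\in\D).
\end{align*}
With one extra variable per node for the norm, this is a linear program.

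Given a complete defense, let $a_r(s)$ indicate whether some path from $\lambda_r$ to $s$ avoids $S_r$ before its last node, and let $b_r(s)=a_r(s)\mathbf 1\{s\notin S_r\}$. This solution is feasible and has value at most $c(S)$. Hence $\LP\le\OPT$.

\begin{theorem}\label{thm:alg}
For $k\ge2$, Algorithm~\ref{alg:main} runs in deterministic polynomial time and returns a complete defense of cost at most $\kappa\cdot\LP$, where
\begin{enumerate}
\item[(i)] $\kappa=\sqrt{k/2}+O(\log k)$ if $\gamma_1=\cdots=\gamma_k$;
\item[(ii)] $\kappa=\sqrt{k/2}+O(k^{1/3}\log k)$ for arbitrary $\gamma_1,\ldots,\gamma_k$.
\end{enumerate}
The implied constants are absolute, and $k$ may be part of the input.
\end{theorem}

The proof rests on three lemmas. The first reduces the problem to a question about the cube $[0,1]^k$.

\subsection{Rounding Maps}
\begin{defn}
A \emph{rounding map} assigns a set $F(p)\subseteq[k]$ to each $p\in[0,1]^k$ so that $F(0)=\emptyset$, $r\in F(p)$ whenever $p_r=1$, and $F(q)\subseteq F(p)$ whenever $q\le p$. A random rounding map has \emph{stretch} $\kappa$ if, for all $q\le p$,
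\begin{align}
\Pr[F(p)\ne F(q)]&\le\kappa\|p-q\|_\infty,\label{eq:s1}\\
\Ex\sum_{r\in F(p)\setminus F(q)}\gamma_r&\le\kappa\sum_r\gamma_r(p_r-q_r).\label{eq:s2}
\end{align}
\end{defn}
When the segment from $q$ to $p$ is subdivided, the left sides are subadditive and the right sides are additive. It therefore suffices to check these inequalities when $\|p-q\|_\infty$ is below a fixed positive bound.

\begin{lemma}\label{lem:round}
Let $(a,b)$ be an optimal solution of \eqref{eq:LP}. For every rounding map $F$, the defense
\begin{equation}\label{eq:def}
S_r=\{s\in V:\ r\in F(a(s))\setminus F(b(s))\}
\end{equation}
is complete. If $F$ is random with stretch $\kappa$, then $\Ex\,c(S)\le\kappa\cdot\LP$.
\end{lemma}
\begin{proof}
Suppose an attack path with origin $r$ avoids $S_r$. At its first node, $r\in F(a(\lambda_r))$. If $r\in F(a(s))$ at a node $s$ of the path, then $r\in F(b(s))$, and so $r\in F(a(s'))$ at the next node $s'$. At the last node we obtain $r\in F(0)$, a contradiction.

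A node $s$ is a trap exactly when $F(a(s))\ne F(b(s))$. The cost bound follows by applying \eqref{eq:s1} and \eqref{eq:s2} at every node.
\end{proof}

The map $F(p)=\{r:p_r>\xi\}$, with $\xi$ uniform in $[0,1)$, has stretch $k$. The idea for improving it is as follows. Give $\xi$ the density $2x$, so that the map changes at rate at most $2\|p\|_1$ near $p$. Then override it by $F(p)=[k]$ with probability $B\|p\|_1/k$. The override contributes $B$ in \eqref{eq:s2} and reduces the rate to $2\|p\|_1(1-B\|p\|_1/k)\le k/(2B)$. These quantities balance at $B=\sqrt{k/2}$. However, switching the override on also contributes to \eqref{eq:s1}. To control this contribution, we pass the coordinates through a convex ramp.

Put
\[
B=\big\lceil\sqrt{k/2}\,\big\rceil,\qquad \ell=\lceil\log_2k\rceil,\qquad \nu=2^{-\ell},
\]
so that $B\nu\le1$. Let $\delta>0$ satisfy
\begin{equation}\label{eq:small}
(\ell+1)\delta\le1/2 .
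\end{equation}
Let $\psi$ be the continuous function with $\psi(0)=0$, slope $2^{t}\nu$ on $[t\delta,(t+1)\delta)$ for $t=0,\ldots,\ell-1$, and slope $1$ from $\ell\delta$ onward. It is convex and $1$-Lipschitz. Write $\psi'$ for its right derivative. Since $\psi(t\delta)=\delta(2^t-1)\nu$ for $0\le t\le\ell$,
\begin{equation}\label{eq:psi}
0\le\psi'(x)-\nu\le\psi(x)/\delta .
\end{equation}
Let $\chi(x)=(x-(\ell+1)\delta)_+$. From \eqref{eq:psi}, $\psi'\le1$, and $\psi(x)\ge x-\ell\delta$, we get
\begin{equation}\label{eq:chi}
\chi(x)\le\psi(x)-\delta(\psi'(x)-\nu)\le\psi(x).
\end{equation}
Set
\[
Z=\int_0^1\chi(x)\,dx=\frac{(1-(\ell+1)\delta)^2}{2},\qquad H=\frac{k}{4BZ}.
\]
By \eqref{eq:small},
\begin{equation}\label{eq:H}
k/(2B)\le H\le\sqrt{k/2}\,\big(1+O(\ell\delta)\big).
\end{equation}

Both maps below use independent thresholds $\theta,\xi\in[0,1)$. The threshold $\theta$ is uniform. The threshold $\xi$ has density $\chi/Z$, which is nondecreasing and at most $4$.

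\subsection{Equal Rule Costs}
Define $f(p)=\frac Bk\sum_r\psi(p_r)$ and
\begin{equation}\label{eq:F1}
F(p)=\begin{cases}[k],&f(p)>\theta,\\ \{r:p_r>\xi\},&\text{otherwise.}\end{cases}
\end{equation}
This is a rounding map for all $\theta,\xi\in[0,1)$.

\begin{lemma}\label{lem:equal}
Suppose that all rule costs are equal and that $\delta=8B/k$ satisfies \eqref{eq:small}. Then \eqref{eq:F1} has stretch $\max\{B+4,H+1\}$.
\end{lemma}
\begin{proof}
Let $q\le p$ with $\tau:=\|p-q\|_\infty\le1/B$. Inequality \eqref{eq:s2} holds because
\begin{align*}
\Ex|F(p)\setminus F(q)|&\le k\big(f(p)-f(q)\big)+4\|p-q\|_1\\
&\le(B+4)\|p-q\|_1 .
\end{align*}

For \eqref{eq:s1}, write $f=f(p)$. If $f>2$, then $f(q)\ge f-B\tau>1$ and both sets equal $[k]$. So assume $f\le2$, and put
\[
g=\frac Bk\sum_r\big(\psi'(p_r)-\nu\big).
\]
By \eqref{eq:psi}, $0\le g\le f/\delta$. The two sets can differ in only two ways.

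The first is $f(q)\le\theta<f(p)$. By convexity, this has probability at most $\tau(g+B\nu)\le\tau(g+1)$.

The second is that $\theta\ge f(p)$ and $q_r\le\xi<p_r$ for some $r$. By \eqref{eq:chi}, this has probability at most
\[
(1-f)_+\,\frac{\tau}{Z}\sum_r\chi(p_r)\le4\tau H(f-\delta g)(1-f)_+ .
\]

It remains to show that $g+4H(f-\delta g)(1-f)_+\le H$. By \eqref{eq:H}, $H\delta\ge4$. If $f\le15/16$, the coefficient of $g$ is $1-4H\delta(1-f)\le0$, and the expression is at most $4Hf(1-f)\le H$. If $15/16<f\le2$, then $g\le2/\delta\le H/2$ and the other term is at most $H/4$.
\end{proof}

\subsection{Arbitrary Rule Costs}
With unequal costs, a cheap coordinate cannot pay for overriding the expensive ones. We therefore give each rule its own override probability. Order the rules so that $\gamma_1\ge\cdots\ge\gamma_k$, and define
\[
A_{ij}=\frac{2B}{k}\cdot\frac{\gamma_i^2}{\gamma_i^2+\gamma_j^2},\qquad f_j(p)=\sum_iA_{ij}\psi(p_i).
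\]
Both $A_{ij}$ and $f_j(p)$ are nondecreasing in $j$. Moreover,
\begin{equation}\label{eq:A}
A_{ij}+A_{ji}=\frac{2B}k,\quad \sum_iA_{ij}\le2B,\quad \sum_j\gamma_jA_{ij}\le B\gamma_i,
\end{equation}
where the last inequality uses $2\gamma_i\gamma_j\le\gamma_i^2+\gamma_j^2$.

Comparing all $k$ functions $f_j$ with $\theta$ would change $F$ too often. A small penalty ensures that only a few of them matter at any point. Let $h(t)\le\ell$ be the number of ones in the binary expansion of $t-1$. Define
\begin{equation}\label{eq:F2}
\begin{aligned}
g_j(p)&=\max_{1\le t\le j}\big(f_t(p)-\delta h(t)\big),\\
F(p)&=\{j:\ g_j(p)>\theta\ \text{ or }\ p_j>\xi\}.
\end{aligned}
\end{equation}
Each $g_j$ is monotone in $p$ and $g_j(0)=0$. Hence this is a rounding map for all $\theta,\xi\in[0,1)$.

\begin{lemma}\label{lem:general}
If $\delta$ satisfies \eqref{eq:small}, then \eqref{eq:F2} has stretch
\[
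\max\Big\{B+4,\ (1+\ell\delta)^2H+\Big(1+\frac{3\ell}\delta\Big)\Big(2+\frac3\delta\Big)\Big\}.
\]
\end{lemma}
\begin{proof}
Let $q\le p$ with $\tau:=\|p-q\|_\infty\le1/(2B)$. Then $f_t(p)-f_t(q)\le1$ for all $t$. Since $A_{it}\le A_{ij}$ for $t\le j$,
\[
g_j(p)-g_j(q)\le\sum_iA_{ij}(p_i-q_i).
\]
The probability that $j\in F(p)\setminus F(q)$ is at most this quantity plus $4(p_j-q_j)$. Multiplying by $\gamma_j$, summing over $j$, and using \eqref{eq:A} gives \eqref{eq:s2} with constant $B+4$.

For \eqref{eq:s1}, let $J(p)=\{j:g_j(p)>\theta\}$. This is a final segment of $[k]$, and $J(q)\subseteq J(p)$. We bound the probabilities of two events.

\emph{Event 1: $J(p)\ne J(q)$.} Call $t$ a \emph{record} if $f_t(p)\le3$ and
\[
f_t(p)-\delta h(t)>f_{t'}(p)-\delta h(t')\quad\text{for all }t'<t .
\]
The set of records does not depend on $\theta$. In Event~1, the index $t=\min J(p)$ is not in $J(q)$, so
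\begin{equation}\label{eq:cross}
f_t(q)-\delta h(t)\le\theta<f_t(p)-\delta h(t).
\end{equation}
In particular $f_t(p)\le f_t(q)+1\le2+\ell\delta\le3$. By the minimality of $t$, it is a record.

For a fixed record $t$, convexity and \eqref{eq:psi} bound the probability of \eqref{eq:cross} by
\[
\tau\sum_iA_{it}\Big(\nu+\frac{\psi(p_i)}\delta\Big)\le\tau\Big(2+\frac3\delta\Big).
\]

We now count the records. For a record $t>1$, let $2^e$ be the largest power of two dividing $t-1$, so that $0\le e<\ell$. Put $t'=t-2^e$. Then $h(t')=h(t)-1$, and hence $f_t(p)-f_{t'}(p)>\delta$. For a fixed $e$, the intervals $[t',t]$ are disjoint. The sequence $f_j(p)$ is nonnegative, nondecreasing, and at most $3$ at every record. Each $e$ therefore accounts for at most $3/\delta$ records. Thus Event~1 has probability at most $\tau(1+3\ell/\delta)(2+3/\delta)$.

\emph{Event 2: $J(p)=J(q)$ and $F(p)\ne F(q)$.} Then $q_j\le\xi<p_j$ for some $j\notin J(p)$. Since $g_j(p)\ge f_j(p)-\ell\delta$,
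\[
\Pr[j\notin J(p)]\le(1+\ell\delta-f_j(p))_+ .
\]
Let $I=\{j:f_j(p)<1+\ell\delta\}$ and $\Psi=\sum_{j\in I}\psi(p_j)$. The first identity in \eqref{eq:A} gives
\[
\sum_{j\in I}\psi(p_j)f_j(p)\ge\sum_{i,j\in I}A_{ij}\psi(p_i)\psi(p_j)=\frac Bk\Psi^2 .
\]
By the independence of $\theta$ and $\xi$ and by \eqref{eq:chi}, Event~2 has probability at most
\begin{align*}
\frac\tau Z\sum_{j\in I}\psi(p_j)\big(1+\ell\delta-f_j(p)\big)
&\le\frac\tau Z\Big((1+\ell\delta)\Psi-\frac Bk\Psi^2\Big)\\
&\le\tau(1+\ell\delta)^2H .
\end{align*}
Adding the two bounds proves \eqref{eq:s1}.
\end{proof}

\begin{algorithm}[t]
\caption{Pseudo-code for selecting traps and rules}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $\G$, entry points, destinations, costs $w$ and $\gamma$
\Statex \textbf{Output:} A complete defense
\State Compute an optimal solution $(a,b)$ of \eqref{eq:LP}
\If{all rule costs are equal}
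\State $\delta\gets8B/k$, and let $F$ be given by \eqref{eq:F1}
\Else
\State $\delta\gets1/\lceil k^{1/6}\rceil$, and let $F$ be given by \eqref{eq:F2}
\EndIf
\State If \eqref{eq:small} fails, use $F(p)=\{r:p_r>\xi\}$ instead
\State $\Theta\gets\{0\}$ together with all numbers in $[0,1)$ that $F$ compares with $\theta$ or $\xi$ at the points $a(s),b(s)$, $s\in V$
\State Form the defense \eqref{eq:def} for every $(\theta,\xi)\in\Theta^2$
\State \Return the cheapest of these defenses
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The set $\Theta$ consists of $O(Nk)$ rationals of polynomial length, so the algorithm runs in polynomial time. Rounding each threshold down to the nearest element of $\Theta$ does not change \eqref{eq:def}. The algorithm therefore examines every outcome of the random map. By Lemma~\ref{lem:round}, its output is complete and costs at most the stretch times $\LP$.

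Condition \eqref{eq:small} fails for only finitely many $k$. For these values, the stretch $k$ is absorbed by the error terms. Otherwise we use \eqref{eq:H}. In case (i), $\sqrt k\,\ell\delta=O(\log k)$ and Lemma~\ref{lem:equal} gives the claim. In case (ii), both $\sqrt k\,\ell\delta$ and $\ell/\delta^2$ are $O(k^{1/3}\log k)$, and Lemma~\ref{lem:general} gives the claim.
\end{proof}

\section{Results: Matching Lower Bounds}\label{sec:hard}
In this section, we show that the leading term of Theorem~\ref{thm:alg} is optimal. For $m=\lceil\sqrt{2k}\,\rceil$ we have $2k/m+m-1<2\sqrt{2k}$, which proves the inequality in \eqref{eq:rho}. The first nontrivial values are $\rho_2=4/3$ and $\rho_3=3/2$.

\begin{theorem}\label{thm:hard}
Fix $k\ge2$ and $\epsilon>0$. Consider acyclic graphs with $k$ entry points, one destination, and $\gamma_1=\cdots=\gamma_k=1$.
\begin{enumerate}
\item[(i)] Some such instance has $\OPT\ge(\rho_k-\epsilon)\LP$.
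\item[(ii)] Under the Unique Games Conjecture, approximating $\OPT$ within a factor $\rho_k-\epsilon$ on such instances is NP-hard.
\end{enumerate}
\end{theorem}

Fix an $m$ attaining the maximum in \eqref{eq:rho}, and put
\[
C=1+\frac{m(m-1)}{2k},\qquad\text{so that}\quad\rho_k=\frac mC .
\]
The constructions have a parameter $n\ge3$. The constants in $O(1/n)$ depend only on $k$.

\subsection{A Counting Lemma for the Grid}
Let $\Gamma$ be the acyclic graph on $[n]^m$ with an edge from $z$ to $z'$ whenever $\|z-z'\|_\infty=1$ and $z$ precedes $z'$ lexicographically. Let $K\subseteq[n]^m$. For $z\notin K$, let $I(z)$ be the set of $i\in[m]$ such that $z$ is reachable in $\Gamma-K$ from a point whose $i^{\rm th}$ coordinate is $1$. Paths of length zero are allowed. A \emph{leak} of $K$ is a pair $(i,z)$ with $z\notin K$, $z_i=n$, and $i\in I(z)$.

\begin{lemma}\label{lem:grid}
For every $K\subseteq[n]^m$, the size of $K$ plus the number of its leaks is at least $n^m-(n-1)^m$.
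\end{lemma}
\begin{proof}
Consider the points outside $K$ that occur in no leak. It suffices to show that there are at most $(n-1)^m$ of them. Map each such $z$ to $z+\mathbf 1_{I(z)}$, where $\mathbf 1_I$ is the indicator vector of $I$. If $z_i=1$ then $i\in I(z)$, and if $z_i=n$ then $i\notin I(z)$. The image therefore lies in $\{2,\ldots,n\}^m$.

Suppose that distinct points $z,z'$ have the same image, with $z$ preceding $z'$. Then $z-z'=\mathbf 1_{I(z')}-\mathbf 1_{I(z)}$, so $(z,z')$ is an edge of $\Gamma-K$. It follows that $I(z)\subseteq I(z')$, and hence $z\ge z'$ coordinatewise. This contradicts the order of $z$ and $z'$. The map is thus injective.
\end{proof}

\subsection{The Gap Instance}
The graph $\G_n$ has entry points $\lambda_1,\ldots,\lambda_k$, a destination $d$, and two kinds of \emph{inner} nodes. A subscript $-i$ denotes a vector indexed by $[m]\setminus\{i\}$.
\begin{itemize}
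\item \emph{Grid nodes} $(\sigma,z)$, for $\sigma\in[k]^m$ and $z\in[n]^m$, have setup cost $n$. There are $N_0=(kn)^m$ of them.
\item \emph{Gates} $(i,\sigma_{-i},z_{-i},t)$, for $i\in[m]$ and $t\in[n]$, have setup cost $1/n$. There are $mN_0/k$ of them.
\end{itemize}
For each $\sigma$, the nodes $(\sigma,\cdot)$ carry a copy of $\Gamma$. If $z_i=1$, there is an edge from $\lambda_{\sigma_i}$ to $(\sigma,z)$. If $z_i=n$, there are edges from $(\sigma,z)$ to the $n$ gates $(i,\sigma_{-i},z_{-i},\cdot)$. Every gate has an edge to $d$. Thus each gate is shared by $k$ grids, which differ in $\sigma_i$. The graph is acyclic.

Selecting all rules at all inner nodes is a complete defense. We give $d$ and the entry points a setup cost larger than the cost of that defense. Optimal defenses then use only inner nodes.

\begin{lemma}\label{lem:gap}
The instance $\G_n$ satisfies $\OPT\ge(m-O(1/n))N_0$ and $\LP\le(C+O(1/n))N_0$.
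\end{lemma}
\begin{proof}
Let $S$ be an optimal defense, and let $K_\sigma$ be the set of $z$ for which $(\sigma,z)$ is a trap. If $(i,z)$ is a leak of $K_\sigma$, a flow from $\lambda_{\sigma_i}$ leaves $(\sigma,z)$ undetected. All $n$ gates $(i,\sigma_{-i},z_{-i},\cdot)$ must then have rule $\sigma_i$.

The gate and the rule determine $(\sigma,i,z)$, so no selected rule is counted twice. Each trapped grid node and each leak thus contributes at least $n$ to the cost. By Lemma~\ref{lem:grid},
\[
c(S)\ge nk^m\big(n^m-(n-1)^m\big)=(m-O(1/n))N_0 .
\]

For the fractional solution, let $a(\lambda_r)=b(\lambda_r)$ be the $r^{\rm th}$ unit vector and let $a(d)=b(d)=0$. With $\max\emptyset=0$, give the grid node $(\sigma,z)$ the values
\[
a_r=\max_{j:\,\sigma_j=r}\Big(1-\frac{z_j-1}n\Big),\qquad b_r=\max_{j:\,\sigma_j=r}\Big(1-\frac{z_j}n\Big).
\]
Give the gate $(i,\sigma_{-i},z_{-i},t)$ the values
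\[
a_r=\max_{j\ne i:\,\sigma_j=r}\Big(1-\frac{z_j}n\Big),\qquad b_r=0 .
\]
An edge leaving $\lambda_r$ ends at a node with $a_r=1$. Along a grid edge, each $z_j$ grows by at most $1$. On an edge into a gate, the omitted term $j=i$ is zero because $z_i=n$. So the solution is feasible.

A grid node contributes at most $1+m/n$ to \eqref{eq:LP}. A gate contributes at most $1/n+\sum_{j\ne i}(1-z_j/n)$, whose average over the gates is at most $1/n+(m-1)/2$. The total is at most $(C+O(1/n))N_0$.
\end{proof}

\subsection{Reduction from Unique Games}
Let $Q=n^2$, and take $\epsilon_0,d_0$ from Lemma~\ref{lem:DMR} with $\mu=1/n$. Let $N_1$ be the number of inner nodes of $\G_n$, and put
\begin{equation}\label{eq:eta}
\eta=\min\Big\{\frac1{n^2},\ \frac{\epsilon_0^2}{4d_0kN_1n}\Big\}.
\end{equation}
Consider a unique game with the alphabet size $R$ corresponding to this $\eta$. For $u\in\Z_Q^R$, define $u^e$ by $(u^e)_t=u_{\pi_e(t)}$.

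We build a graph $\widehat\G$ by replacing each inner node $v$ of $\G_n$ with the \emph{block}
\[
V_v=\{v\}\times Y\times\Z_Q^R .
\]
A block has $P=|Y|Q^R$ nodes, each of setup cost $w(v)$. An edge $(\lambda_r,v)$ of $\G_n$ becomes edges from $\lambda_r$ to all of $V_v$. An edge $(v,d)$ becomes edges from all of $V_v$ to $d$. An edge $(v,v')$ between inner nodes becomes all edges
\begin{equation}\label{eq:edge}
(v,y,u^e)\ \longrightarrow\ (v',y',\tilde u^{e'})
\end{equation}
such that $e=(x,y)$ and $e'=(x,y')$ have a common endpoint $x\in X$, and $\tilde u-u\in\{n,n+1,n+2\}^R$ modulo $Q$. The case $e=e'$ is included.

As before, $d$ and the entry points cost more than selecting all rules in all blocks. The graph $\widehat\G$ is acyclic and has polynomial size for fixed $k$ and $n$.

\begin{lemma}\label{lem:yes}
In the \textsc{Yes} case, $\OPT(\widehat\G)\le(C+O(1/n))N_0P$.
\end{lemma}
\begin{proof}
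Let the labeling $L$ satisfy all edges incident to $Y'$. The \emph{clock} of a node $(v,y,u)$ is $u_{L(y)}$, viewed as an integer in $\{0,\ldots,Q-1\}$. Call the node \emph{closed} if $y\notin Y'$ or its clock is at most $n+1$. The fraction of closed nodes in each block is at most $\eta+(n+2)/n^2\le(n+3)/n^2$.

Select all $k$ rules at every closed node. In the block of a gate $(i,\sigma_{-i},z_{-i},t)$, for each $j\ne i$, also select rule $\sigma_j$ at the nodes whose clock is at least $nz_j$.

To see that this defense is complete, consider an attack path with origin $r$ that avoids the closed nodes. It passes through blocks of a single grid $\sigma$ and then through one gate block. Its first block has $z_j=1$ for some $j$ with $\sigma_j=r$.

On each edge \eqref{eq:edge} of the path, both $e$ and $e'$ are satisfied. The two clocks are therefore $u_{L(x)}$ and $\tilde u_{L(x)}$. If the clock wrapped around modulo $Q$, its new value would be at most $n+1$ and the node would be closed. So the clock starts above $n$ and grows by at least $n$ at each step. Meanwhile, $z_j$ grows by at most $1$ at each step.

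At the last grid block $(\sigma,z)$, the clock is thus at least $nz_j$. Since the clock is below $n^2$, we have $z_j<n$. The next block is that of a gate $(i,\sigma_{-i},z_{-i},t)$ with $z_i=n$, so $j\ne i$. The clock there is still at least $nz_j$. Rule $\sigma_j=r$ is therefore selected at that node, and the path is detected.

The average cost per node of a grid block is at most $(n+k)(n+3)/n^2=1+O(1/n)$. In a gate block it is at most $\sum_{j\ne i}(1-z_j/n)+O(1/n)$. Summing as in Lemma~\ref{lem:gap} gives the bound.
\end{proof}

\begin{lemma}\label{lem:no}
In the \textsc{No} case,
\[
\OPT(\widehat\G)\ge(1-1/n)(1-2/n)\,P\cdot\OPT(\G_n).
\]
\end{lemma}
\begin{proof}
Let $S$ be an optimal defense of $\widehat\G$. It uses only nodes in blocks. We derive a defense $S^x$ of $\G_n$ for each $x\in X$, and show that most of these defenses are complete.

Choose $x$ with probability proportional to its degree. For $\cZ\subseteq V_v$, define
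\[
\varphi_{x,\cZ}(u)=\Pr_{e=(x,y)}\big[(v,y,u^e)\in\cZ\big],
\]
where $e$ is a uniform edge at $x$. Let $\mu_x(\cZ)$ be the mean of $\varphi_{x,\cZ}$. Then $\mu_x$ is a probability measure on each block. Since all vertices of $Y$ have the same degree, $\Ex_x\,\mu_x(\cZ)=|\cZ|/P$. Put
\[
S^x_r=\{v:\ \mu_x(S_r\cap V_v)>1-2/n\}.
\]
If $v$ is a trap of $S^x$, the traps of $S$ in $V_v$ also have $\mu_x$-measure above $1-2/n$. Comparing the costs term by term gives
\begin{equation}\label{eq:avg}
(1-2/n)\,\Ex_x\,c(S^x)\le c(S)/P .
\end{equation}

Let $\cZ_{r,v}$ be the set of nodes of $V_v$ reachable from $\lambda_r$ in $\widehat\G-S_r$. Call $x$ \emph{good} if $\Inf_t^{\le d_0}(\varphi_{x,\cZ_{r,v}})<\epsilon_0$ for all $r$, $v$, and $t$. Otherwise call it \emph{bad}.

\emph{Step 1: $S^x$ is complete for good $x$.} Suppose an attack path $\lambda_r,v_1,\ldots,v_h,d$ of $\G_n$ avoids $S_r^x$. Then $\mu_x(V_{v_i}\setminus S_r)\ge2/n$ for every $i$. We show by induction that $\mu_x(\cZ_{r,v_i})\ge1/n$. For $i=1$ this holds because $\cZ_{r,v_1}=V_{v_1}\setminus S_r$.

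For the inductive step, let $\cZ=\cZ_{r,v_i}$ and
\[
\cZ'=V_{v_{i+1}}\setminus(S_r\cup\cZ_{r,v_{i+1}}).
\]
No edge leads from $\cZ$ to $\cZ'$. By \eqref{eq:edge},
\[
\Ex_{u,\zeta}\big[\varphi_{x,\cZ}(u)\,\varphi_{x,\cZ'}(u+(n+1)\mathbf 1+\zeta)\big]=0,
\]
where $\zeta$ is uniform in $\{-1,0,1\}^R$. Apply Lemma~\ref{lem:DMR} to $\varphi_{x,\cZ}$ and the translate of $\varphi_{x,\cZ'}$. It gives $\mu_x(\cZ')<1/n$, and so $\mu_x(\cZ_{r,v_{i+1}})>1/n$.

In particular, $\cZ_{r,v_h}$ is nonempty. A flow from $\lambda_r$ then reaches $d$ undetected, which contradicts the completeness of $S$.

\emph{Step 2: $\Pr[x\text{ is bad}]\le1/n$.} Let $f_{r,v,y}(u)$ be the indicator of $(v,y,u)\in\cZ_{r,v}$. Give each $y$ the list of all labels $t$ such that $\Inf_t^{\le d_0}(f_{r,v,y})\ge\epsilon_0/2$ for some $r$ and $v$. Each list has at most $2d_0kN_1/\epsilon_0$ labels. Label $y$ by a uniform element of its list, or arbitrarily if the list is empty.

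For each bad $x$, fix $r,v,t$ with $\Inf_t^{\le d_0}(\varphi_{x,\cZ_{r,v}})\ge\epsilon_0$, and give $x$ the label $t$. Label the good vertices arbitrarily. For a bad $x$, convexity gives
\[
\Ex_{e=(x,y)}\,\Inf^{\le d_0}_{\pi_e^{-1}(t)}(f_{r,v,y})\ge\epsilon_0 .
\]
So $\pi_e^{-1}(t)$ is in the list of $y$ for at least an $\epsilon_0/2$ fraction of the edges at $x$. The expected fraction of satisfied edges is therefore at least
\[
\Pr[x\text{ is bad}]\cdot\frac{\epsilon_0^2}{4d_0kN_1}.
\]
This is at most $\eta$, and \eqref{eq:eta} proves the claim.

Steps 1 and 2 give $\Ex_x\,c(S^x)\ge(1-1/n)\OPT(\G_n)$. Together with \eqref{eq:avg}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By Lemma~\ref{lem:gap}, the instance $\G_n$ has $\OPT/\LP\ge m/C-O(1/n)$. Taking $n$ large proves (i).

By Lemmas~\ref{lem:gap}--\ref{lem:no}, the quantity $\OPT(\widehat\G)/(N_0P)$ is at most $C+O(1/n)$ in the \textsc{Yes} case and at least $m-O(1/n)$ in the \textsc{No} case. Choose $n$, depending only on $k$ and $\epsilon$, so that the ratio of these bounds exceeds $\rho_k-\epsilon$. Then $\eta$ and $R$ are constants and the reduction runs in polynomial time. This proves (ii).
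\end{proof}

\begin{rem}
Theorem~\ref{thm:hard} concerns detection with certainty. A defender who tolerates a miss probability $e^{-T}$ can achieve expected cost at most $T\cdot\LP$. Draw an independent uniform $u_s\in[0,1]$ at each node, and select rule $r$ at $s$ if $u_s<T(a_r(s)-b_r(s))$. The cost bound follows from \eqref{eq:LP}. The differences $a_r(s)-b_r(s)$ sum to at least $1$ along an attack path with origin $r$, so that path is missed with probability at most $e^{-T}$.
\end{rem}

\section{Conclusions}\label{sec:con}
This paper studied the joint selection of traps and entry-specific security rules against single-stage attacks. With one entry point, the cheapest defense that detects every attack is a minimum cut. With two, it is NP-hard to find. With $k$ entry points, we approximated it within $(1+o(1))\sqrt{k/2}$ for arbitrary node-independent rule costs. We also showed that the factor $\sqrt{k/2}$ is NP-hard to achieve under the Unique Games Conjecture. For equal rule costs, the upper and lower bounds differ by an additive $O(\log k)$. The upper bounds are asymptotic, and for small $k$ the algorithm as stated guarantees only the factor $k$. The exact threshold for each fixed $k\ge2$ remains open.

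\end{document}
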